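# What Worker Memory Buys: Minibatch Width and Multilevel Monte Carlo in Compressed Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) compression removes bias without storing anything at the workers, and pays in variance. Error feedback avoids this variance, and pays in memory. We determine the exchange rate between the two for gradients with a prescribed structure. Let the stochastic gradients lie in any compact, convex, symmetric set $K\subset\mathbb R^d$ of radius $G$. Let each of $M$ workers, in expectation, send $b\ge1$ bits per round on average and keep $S$ bits between rounds. For smooth convex objectives with i.i.d. data and a minimizer within distance $D$, the minimax error of all interactive algorithms after sufficiently many rounds $T$ is
$$\frac{D}{\sqrt{MT}}\Big(G+\frac{w_n(K)}{\sqrt b}\Big),\qquad n=\max\{1,\lfloor S/b\rfloor\},$$
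within a factor $O(\log^2 d)$ in each direction. The *minibatch width* $w_n(K)$ is the largest possible correlation between a Gaussian vector and an average of $n$ i.i.d. vectors from $K$. The general algorithm has an exponentially long burn-in. For Top-$k$ compressible gradients and $b\ge C\log d$, we give an explicit algorithm with polynomial burn-in that meets both budgets in every round. Its leading term is optimal up to constants for sparse gradients, exponential tails, and power-law tails with exponent below $1/2$.

## 1. Introduction

A worker that cannot send its whole gradient has two ways to limit the loss. It can exploit the structure of a single gradient, which may be nearly sparse or nearly of low rank. It can also carry information between rounds, so that noise averages out before anything is sent.

Zukerman, Hamoud and Levy (2025) develop the first approach. They apply MLMC to a sequence of biased compressors and obtain an unbiased one that still benefits from structure. Their workers keep no state, but the compression variance multiplies the leading term of the rate. The method they compare against, EF21-SGDM (Fatkhullin et al., 2023), has a leading term free of compression, but stores dense vectors at every worker. This comparison of two upper bounds leaves the main issue open. How much memory does it take to improve on stateless compression, and how does the answer depend on the structure of the gradients?

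We answer this for the leading term of smooth convex optimization with i.i.d. data. The answer holds for every compact, convex, symmetric gradient set, with budgets measured in expectation and up to logarithmic factors (Theorem 4.1). In short, $S$ bits of memory are worth as much as the chance to average about $S/b$ gradients before compressing them. Neither direction is immediate. A worker usually lacks the space to form that average, and an arbitrary algorithm need not average at all.

The resulting exchange rate varies polynomially with the structure. Up to logarithmic factors, compression multiplies the variance by $1+\omega$, with $\omega$ as follows.

| Gradient set | $\omega$ |
|---|---|
| Euclidean ball | $d/(b+S)$ |
| $m$-sparse vectors | $\min\{m/b,\ d/(b+S)\}$ |
| Convex hull of rank-$r$ matrices of size $p\times p$ | $\min\{rp/b,\ p^2/(b+S)\}$ |
| Top-$j$ error at most $G(j+1)^{-\beta}$, $0<\beta<1/2$ | $b^{-2\beta}\,(d/(b+S))^{1-2\beta}$ |

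For sparse and low-rank gradients, memory has almost no value until it reaches a threshold proportional to the ambient dimension. For power-law tails, it helps as soon as it exceeds the message length.

Our second result treats the Top-$k$ classes more precisely (Theorem 4.3). When $b\ge C\log d$, it supplies an explicit algorithm under strict per-round budgets. In the cases listed in the abstract, it also identifies all logarithmic factors.

### 1.1. Related Work

**Stateless compression.** Unbiased quantization and sparsification were developed by Alistarh et al. (2017) and Wangni et al. (2018). Horváth and Richtárik (2021) and Zukerman et al. (2025) build unbiased compressors from biased ones. Bit–variance lower bounds are known for the Euclidean ball (Safaryan et al., 2022). Mayekar and Tyagi (2020) and Kim (2026) prove optimization lower bounds for bit-limited gradients in specific geometries. These results do not treat worker memory as a second budget.

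**Methods with state.** Error feedback (Seide et al., 2014; Stich et al., 2018), EF21-SGDM and compressed $\mu^2$-SGD (Iosub and Levy, 2026) keep compression out of the leading term by storing dense vectors. The closest algorithmic work is ConEF (Li et al., 2023), which compresses the error buffer and proves an upper bound trading memory against convergence. We know of no earlier characterization of this trade-off for structured gradients.

**Information and memory.** We bound Fisher information and apply the van Trees inequality, following Barnes et al. (2020). Treating periodic memory snapshots as messages is standard (Shamir, 2014; Steinhardt and Duchi, 2015). The difficulty for a general set is to find a hard family of *single-sample* laws from a property of *sums*. We do this by adapting the polynomial argument behind Pisier's (1980) bound on the Rademacher projection. Our sharper Top-$k$ bound uses a version of the information measure of Braverman, Garg and Woodruff (2020), who proved that summing random signs needs logarithmically many bits per counter. We run it on a separate random clock in each coordinate.

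**Gaussian width and coding.** The maximal correlation of a random vector with a Gaussian is Fernique's functional. Connections between Gaussian width, coding and Gaussian-channel estimation appear in Chu and Raginsky (2023), Pathak and Zhivotovskiy (2026), and Zadik (2026). Lemma B.1 is a Sudakov-type inequality of this kind. Our merge tree follows Bentley and Saxe (1980), and distortion accumulation along trees was studied by Yang et al. (2017).

## 2. Background

### 2.1. Problem Statement

A server and $M$ workers minimize $f(x)=\mathbb E_{z\sim\mathcal D}f(x,z)$ over $\mathbb R^d$, $d\ge2$, in $T$ rounds. Put $N=MT$. The letters $c,C$ denote positive absolute constants, $\log$ has base two, and entropy $H$ and information $I$ are in nats.

**Assumption 2.1.** The function $f$ is convex and $L$-smooth, and has a minimizer with $\|x^*\|\le D$.

**Assumption 2.2.** We have $\mathbb E\nabla f(x,z)=\nabla f(x)$, and $\nabla f(x,z)\in K$ for all $x,z$. The set $K$ is known and compact, with $G=\max_{v\in K}\|v\|>0$.

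In each round, every worker draws an independent sample $z\sim\mathcal D$. It computes a message and a new state from the function $f(\cdot,z)$, its current state, all messages of earlier rounds, and shared randomness. It then forgets everything else. States are initially empty. Messages and states are words of prefix-free codes, which may depend on earlier messages and the shared randomness. The output $\hat x$ is a function of the messages and the shared randomness.

Thus computation and the downlink are free. Anything the server knows, including the model, occupies no worker memory. Private coins can be regarded as part of the shared randomness.

**Definition 2.3.** An algorithm has *budget* $(b,S)$ if, on every instance, each worker sends at most $bT$ bits in expectation and its state has expected length at most $S$ in every round. The budget is *strict* if every message has at most $b$ bits and every state has at most $S$ bits.

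Let $\mathcal E(K;b,S)$ be the minimax value of $\mathbb Ef(\hat x)-f(x^*)$ over algorithms with budget $(b,S)$ and instances satisfying both assumptions. Throughout,
$$b\ge1,\qquad n=\max\{1,\lfloor S/b\rfloor\},\qquad\text{so that}\quad nb\le b+S\le3nb.$$

### 2.2. Training with Unbiased Estimates

Our algorithms hold the model fixed for a *phase* of $R$ rounds and then take one SGD step. Suppose that each phase yields an unbiased gradient estimate with variance at most $\sigma^2/(MR)$. The standard analysis (Dekel et al., 2012; see also Theorem 2.3 of Zukerman et al., 2025) gives
$$\mathbb Ef(\hat x)-f(x^*)\le C\Big(\frac{LD^2R}{T}+\frac{D\sigma}{\sqrt{MT}}\Big).\tag{1}$$
For $T<R$, the output $0$ satisfies the same bound.

### 2.3. Multilevel Monte Carlo Methods

Let $Y^0,\dots,Y^\ell=Y$ be increasingly accurate and increasingly costly approximations of a random vector. MLMC estimates $\mathbb EY$ through the differences $Y^l-Y^{l-1}$. One may assign a fixed number of samples to each difference (Giles, 2008). Alternatively, one may draw level $l$ with probability $p_l$ and return
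$$\tilde Y=Y^0+(Y^l-Y^{l-1})/p_l,\tag{2}$$
returning $Y^0$ if no level is drawn (Rhee and Glynn, 2015). Both estimators are unbiased, and we use both.

## 3. Multilevel Monte Carlo Accumulation

A worker with memory could try to communicate sums of gradients. We therefore begin with the following question.

> *How many bits does it take to describe a minibatch gradient, and can that description be computed without ever storing the minibatch sum?*

For a bounded random vector $V$, let
$$\mathcal F(V)=\sup\mathbb E\langle g,V\rangle,$$
where the supremum is over all couplings of $V$ with $g\sim\mathcal N(0,I_d)$.

**Definition 3.1.** The *minibatch width* of $K$ is
$$w_n(K)=\sup_P\ \mathcal F\Big(\frac{X_1+\dots+X_n}{n}\Big),$$
where $P$ ranges over laws on $K$ and the $X_i$ are i.i.d. with law $P$.

**Lemma 3.2.** *Let $w(K)=\mathbb E\max_{v\in K}\langle g,v\rangle$ be the Gaussian width. For all integers $n,j\ge1$:*

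*(a) $w_1(K)=w(K)$, $\ w_{n+1}(K)\le w_n(K)$, and $w_{jn}(K)\ge w_n(K)/\sqrt j$.*

*(b) If $K\subset K_1+AB_2^d$, where $K_1$ is compact, $A$ is a matrix and $B_2^d$ is the unit ball, then $w_n(K)\le w(K_1)+\|A\|_F/\sqrt n$.*

*(c) If $K$ contains the unit spheres of $q$ mutually orthogonal subspaces of dimension $m$, then $w_n(K)\ge\frac12\sqrt{m/(1+n/q)}$.*

The proof is in App. A. Our target is the effective noise level
$$\sigma_\star=G+w_n(K)/\sqrt b.$$

### 3.1. MLMC Accumulation for Arbitrary Sets

Each MLMC level will be an entire one-pass summation algorithm. Let $\bar n$ be the largest power of two not exceeding $\min\{n,d\}$, and let $\ell=\lceil\log_4d\rceil$. The remaining parameters are fixed in App. B.

**Algorithm 1 (one phase at a point $x$).**

1. Round every gradient, without bias, to the grid $(G/d)\mathbb Z^d$. One worker sends a pilot sample, from which the server estimates the gradient law.
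2. Cut the remaining rounds into blocks of length $\bar n$. For each worker and block, draw $l\in\{1,\dots,\ell\}$ with probability $p_l=p4^{-l}$, or draw no level.
3. The worker computes and sends two approximations $Y^l,Y^{l-1}$ of its block sum. Here $Y^0$ is the mean predicted by the pilot, and $Y^\ell$ is the exact sum. An intermediate level merges partial sums along a binary tree and keeps only a lossy codeword for each.
4. The server averages the estimates $\tilde Y/\bar n$ given by (2).

The decoder at each node returns a conditional mean. This choice makes the errors orthogonal, and it ensures that a decoded vector is never harder to describe than the true partial sum. The tree is biased, and MLMC removes the bias.

**Lemma 3.3.** *Under Assumption 2.2, Algorithm 1 can be run with budget $(b,S)$ and phase length $R=d^{O(d)}$. Its estimate is unbiased, with variance at most $C\sigma_\star^2\log^4d/(MR)$.*

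The proof is in App. B.

### 3.2. MLMC Accumulation Using Top-$k$

The pilot stage and the occasional long states can be avoided when the structure is described by Top-$k$ errors.

**Assumption 3.4.** For some $\tau_0\ge\dots\ge\tau_{d-1}\ge0$,
$$K=K_\tau=\{v:\ \|v-\mathrm{Top}_j(v)\|\le\tau_j\ \text{ for }0\le j<d\}.$$
The budgets are integers with $b\ge C_0\log d$ and $S\le b(d-1)$, where $C_0$ is a sufficiently large absolute constant.

Define
$$\psi(x,y)=\min\{x,y\}\big(1+|\ln(x/y)|\big),\qquad \kappa=\frac{bd}{b+S}\in[1,d],$$
$$\omega(m)=\frac{\psi(m,\kappa)}b=\psi\Big(\frac mb,\frac d{b+S}\Big).\tag{3}$$
The function $\psi$ is nondecreasing in each argument and homogeneous of degree one. Hence $\omega(jm)\le j\omega(m)$ for $j\ge1$. Also $\omega(1)\le1$.

We place the levels where this cost doubles. Set $m_{-1}=0$, and let $m_l$ be the largest integer $m\le d$ with $\omega(m)\le2^l$. Let $\ell$ now be the first index with $m_\ell=d$, and put
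$$\Delta_l=\tau_{m_{l-1}},\qquad \Gamma=\sum_{l=0}^{\ell}2^{l/2}\Delta_l,\qquad \gamma=\max_{1\le m\le d}\tau_{m-1}\sqrt{1+\omega(m)}.$$

**Algorithm 2 (one phase at a point $x$).**

1. The level-$l$ residual of a gradient $v$ is $\mathrm{Top}_{m_l}(v)-\mathrm{Top}_{m_{l-1}}(v)$.
2. A *sweep* at level $l$ splits the coordinates randomly into $O(2^l)$ equal groups. For each group, one worker adds that group's part of $n$ fresh residuals into randomly rounded counters, and then sends the counters.
3. With $Q=M+2^\ell$, perform $\lceil Q2^{-l/2}\Delta_l/\Gamma\rceil$ sweeps at level $l$, dividing the work evenly among the workers.
4. The server estimates each level's mean from its sweeps and adds these estimates.

The fixed allocation matters here. Individual residuals can have large means even when $\nabla f(x)=0$. Holding one random level for $n$ rounds would turn those means into variance that does not decrease with $n$.

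**Lemma 3.5.** *Under Assumptions 2.2 and 3.4, Algorithm 2 has strict budget $(b,S)$ and phase length $R\le Cn(1+\omega(d)/M)$. Its estimate is unbiased, with variance at most $C\Gamma^2/(MR)$.*

The proof is in App. C.

### 3.3. Special Case Analysis

**Lemma 3.6.** *If $K$ is the convex hull of the $p\times p$ matrices with rank at most $r\le p$ and Frobenius norm at most $G$, then*
$$\sigma_\star^2\asymp G^2\big(1+\min\{rp/b,\ p^2/(b+S)\}\big).$$
*Under Assumption 3.4, we always have $\Gamma\le C\gamma\log d$. Moreover:*

*(a) If $\tau_j=G\,\mathbf 1\{j<m\}$ with $1\le m\le d$, then $\Gamma^2\asymp\gamma^2\asymp G^2(1+\omega(m))$.*

*(b) If $\tau_j=Ge^{-rj/2}$ with $1\le1/r\le d$, then $\Gamma^2\asymp\gamma^2\asymp G^2(1+\omega(1/r))$.*

*(c) If $\tau_j=G(j+1)^{-\beta}$ with $0<\beta<1/2$, then, with constants depending on $\beta$,*
$$\Gamma^2\asymp\gamma^2\asymp G^2\Big(1+b^{-2\beta}\Big(\frac d{b+S}\Big)^{1-2\beta}\Big).$$

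The proof is in App. D. Case (b) contains the exponentially decaying gradients studied by Zukerman et al. (2025), when their norms are at most $G$ and their decay rates are at least $r$.

## 4. Convergence and Parallelization

Our main theorem shows that Algorithm 1 has a nearly optimal leading term for every symmetric convex gradient set.

**Theorem 4.1.** *Consider Assumptions 2.1–2.2 and the expected budgets of Definition 2.3.*

*(i) For every compact $K$ and all $M,T$, with $R=d^{O(d)}$,*
$$\mathcal E(K;b,S)\le C\Big(\frac{LD^2R}T+\log^2d\cdot\frac{D\sigma_\star}{\sqrt{MT}}\Big).$$

*(ii) If $K$ is also convex and symmetric, there is $N_0=N_0(K,b,S,L,D)$ such that, whenever $T\ge n$ and $MT\ge N_0$,*
$$\mathcal E(K;b,S)\ge\frac c{\log^2d}\cdot\frac{D\sigma_\star}{\sqrt{MT}}.$$

The lower bound covers biased messages, error feedback, momentum, local steps and arbitrary interaction. Its proof (App. F) rests on the following lemma, which turns a property of minibatches into the score function of a single sample.

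**Lemma 4.2.** *For every compact $K$ and every $n$, there are a finitely supported law $P$ on $K$ and a map $Z$ into $\mathbb R^d$ with the following properties. For $X,X_1,\dots,X_n$ i.i.d. with law $P$,*
$$\mathbb EZ(X)=0,\qquad \mathbb E\langle Z(X),X\rangle\ge w_n(K)/2,$$
*and every function $O$ of $(X_1,\dots,X_n)$ satisfies*
$$\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^nZ(X_i)\,\Big|\,O\Big]\Big\|^2\le C\log^4d\,\big(H(O)+1\big).$$

The point is that the right-hand side has no factor of $n$.

For Top-$k$ classes we have a sharper statement, proved in App. G.

**Theorem 4.3.** *Under Assumptions 2.1, 2.2 and 3.4, SGD with Algorithm 2 has strict budget $(b,S)$ and error at most*
$$C\Big(\frac{LD^2n}T\Big(1+\frac{\omega(d)}M\Big)+\frac{D\Gamma}{\sqrt{MT}}\Big).$$
*Conversely, for every integer $1\le m\le d$ with $MT\ge d(1+\omega(m))/m$,*
$$\mathcal E(K_\tau;b,S)\ge c\min\Big\{LD^2,\ \frac{D\tau_{m-1}\sqrt{1+\omega(m)}}{\sqrt{MT}}\Big\}.$$
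*In particular, $\mathcal E(K_\tau;b,S)\ge c\min\{LD^2,D\gamma/\sqrt{MT}\}$ when $MT\ge2d$.*

The leading terms therefore match up to constants in cases (a)–(c) of Lemma 3.6, and up to $O(\log d)$ for every $\tau$. For $m$-sparse gradients the optimal variance factor is of order $1+\omega(m)$. By (3), $\omega(m)$ is the smaller of the two ratios $m/b$ and $d/(b+S)$, times one plus the logarithm of their mismatch.

The second term of the upper bound dominates whenever
$$n\,(M+\omega(d))\le\Gamma\sqrt N/(LD).$$
For fixed problem parameters and budgets, Algorithm 2 thus parallelizes to $M$ of order $\sqrt N$, as stateless MLMC compression does.

## 5. Conclusions

In smooth convex optimization with i.i.d. data, one geometric quantity, the minibatch width, governs the joint value of bandwidth and memory up to logarithmic factors. MLMC remains nearly optimal when memory is available, provided that its levels approximate sums of gradients.

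Several limitations remain. The general theorem uses expected budgets and a long horizon, and its algorithm is not computationally efficient. The lower bounds concern convex objectives. We also do not know whether the decomposition bound of Lemma 3.2(b) is always tight up to logarithmic factors.

## A. Proof of Lemma 3.2

We first record three properties of $\mathcal F$.

**(F1)** It is translation invariant, positively homogeneous and subadditive, and $\mathcal F(V)\le(d\,\mathbb E\|V\|^2)^{1/2}$. For subadditivity, extend a coupling of $g$ with $V+V'$ to the pair $(V,V')$.

**(F2)** If $\hat V$ is a conditional expectation of $V$, then $\mathcal F(\hat V)\le\mathcal F(V)$. Given a coupling of $g$ with $\hat V$, make $g$ conditionally independent of $V$ given $\hat V$. Then $\mathbb E\langle g,V\rangle=\mathbb E\langle g,\hat V\rangle$.

**(F3)** For independent copies of $V$, we have $\mathcal F(V_1+\dots+V_j)\ge\sqrt j\,\mathcal F(V)$. Take independent copies $(g_i,V_i)$ of a coupling and use $g=\sum_ig_i/\sqrt j$.

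By (F1), rounding samples to an $\varepsilon$-net of $K$ changes the functional of their average by at most $\varepsilon\sqrt d$. Finitely supported laws therefore suffice in Definition 3.1.

(a) For $n=1$, the best choice of $X$ is a maximizer of $\langle g,\cdot\rangle$ on $K$. The average of $n+1$ samples is a conditional expectation of the average of the first $n$, so (F2) gives monotonicity. The last claim follows from (F3).

(b) Write $X_i=X_i'+AX_i''$ with $X_i'\in K_1$ and $\|X_i''\|\le1$, using a fixed decomposition map. The first average contributes at most $w(K_1)$. After centering, Cauchy–Schwarz bounds the contribution of the second by $(\mathbb E\|A^\top g\|^2)^{1/2}/\sqrt n$.

(c) Draw a subspace uniformly, and then a uniform point on its unit sphere. Let $Y_j$ be the component of the sum in subspace $j$, and let $N_j$ count the samples there. The joint law of the $Y_j$ is invariant under separate orthogonal transformations of the subspaces. We can therefore choose $g$ so that its $j$th component points along $Y_j$ whenever $Y_j\ne0$, with an independent length of mean at least $\sqrt{m/2}$.

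The Khintchine–Kahane inequality gives $\mathbb E[\|Y_j\|\mid N_j]\ge\sqrt{N_j/2}$. With $\mu=n/q$, Hölder's inequality gives
$$\mathbb E\sqrt{N_j}\ge(\mathbb EN_j)^{3/2}/(\mathbb EN_j^2)^{1/2}\ge\mu/\sqrt{1+\mu}.$$
Sum over $j$ and divide by $n$. ∎

## B. Proof of Lemma 3.3

**Lemma B.1.** *Let $V$ be bounded with $\mathcal F(V)\le F$, and let $F,\sigma>0$. Put $Q=(F/\sigma^2)V+g$, where $g$ is an independent standard Gaussian. Then*
$$\mathbb E\|V-\mathbb E[V\mid Q]\|^2\le\sigma^2,\qquad I(V;Q)\le F^2/\sigma^2.$$

*Proof.* Let $\mu_s(y)=\mathbb E[V\mid sV+g=y]$, and let $e(s)$ be its mean squared error. The Jacobian of $\mu_s$ is $s$ times the conditional covariance of $V$. Gaussian integration by parts and (F2) give
$$s\,e(s)=\mathbb E\langle g,\mu_s(sV+g)\rangle\le F.$$
The identity of Guo et al. (2005) states that $I(V;sV+g)=\int_0^su\,e(u)\,du$, which is at most $sF$. Take $s=F/\sigma^2$. ∎

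We also use one-shot channel simulation (Li and El Gamal, 2018). With shared randomness, an encoder who sees $V$ can let a decoder generate $Q$ with the prescribed joint law, using a prefix-free word of expected length at most $C(I(V;Q)+1)$.

Scale so that $G=1$. Rounded gradients lie in the finite set $\mathcal X$ of grid points within $d^{-1/2}$ of $K$, and $|\mathcal X|\le(5d)^d$. Put $w=1+w_{\bar n}(K)$. If $n\le d$, Lemma 3.2(a) gives $w_{\bar n}\le\sqrt2\,w_n$. Otherwise Lemma 3.2(b) gives $w_{\bar n}\le\sqrt2$. Hence
$$1+w^2/b\le C\sigma_\star^2.\tag{4}$$

**The tree for a known law.** Fix a law $P_0$ with full support on $\mathcal X$. By (F1), a sum of $\bar n$ samples has $\mathcal F\le\bar nw$. By (F3), a sum of $m$ samples, where $m$ divides $\bar n$, has $\mathcal F\le w\sqrt{m\bar n}$.

Fix $1\le l<\ell$ and place the samples at the leaves of a complete binary tree. Let $Y_\nu$ be the true sum below a node $\nu$ with $m$ leaves. The input $V_\nu$ is the sample if $\nu$ is a leaf, and otherwise the sum of its children's outputs. Form $Q_\nu$ as in Lemma B.1, with fresh randomness and with
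$$F=w\sqrt{m\bar n},\qquad \sigma^2=4^{-l}m.$$
The output is $\hat V_\nu=\mathbb E[V_\nu\mid Q_\nu]$. Let $Y^l$ be the output of the root, and let $Y$ be the true block sum.

We claim by induction that $\hat V_\nu=\mathbb E[Y_\nu\mid Q_\nu]$. If this holds for the children $\nu',\nu''$, then independence of the two subtrees and of the fresh noise gives
$$V_\nu=\mathbb E[Y_\nu\mid Q_{\nu'},Q_{\nu''},Q_\nu].$$
The tower property proves the claim. By (F2), the display also shows that $\mathcal F(V_\nu)\le F$, so Lemma B.1 applies at every node.

The children's errors are independent and centered. By the display, their sum is orthogonal to $V_\nu-\hat V_\nu$. Squared errors therefore add over the tree:
$$\mathbb E\|Y^l-Y\|^2\le4^{-l}\bar n(1+\log\bar n).$$
Also $Y^\ell=Y$, and $Y^0=\mathbb EY$ satisfies $\mathbb E\|Y^0-Y\|^2\le4\bar n$. Thus
$$\mathbb E\|Y^l-Y^{l-1}\|^2\le C4^{-l}\bar n\log d,\qquad1\le l\le\ell.\tag{5}$$

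Each node is stored as the word that simulates $Q_\nu$, of expected length at most $C4^l\bar nw^2$. A left-to-right pass holds at most $\log\bar n$ such words between rounds. The exact level needs $Cd\log d\le C4^\ell\log d$ bits. So when level $l$ is drawn, the state in any round and the block's message each have expected length at most
$$C4^l\bar nw^2\log d.\tag{6}$$

**The unknown law.** Let $P$ be the true law of a rounded gradient, and let $\hat P$ be the empirical law of the pilot. With $\varepsilon=1/(2\bar n)$, use
$$P_0=(1-\varepsilon)\hat P+\varepsilon\,\mathrm{Unif}(\mathcal X).$$
Let $\varrho$ be the maximum of the likelihood ratio $P^{\otimes\bar n}/P_0^{\otimes\bar n}$. We always have $\varrho\le(|\mathcal X|/\varepsilon)^{\bar n}$. If $\|\hat P-P\|_\infty\le\varepsilon/|\mathcal X|$, then $P_0\ge(1-\varepsilon)P$ and $\varrho\le2$.

By Hoeffding's inequality, a pilot of size $d^{O(d)}$ therefore ensures $\mathbb E\varrho\le3$ for every $P$. The quantities in (5) and (6) are nonnegative. Both bounds consequently hold under $P$, averaged over the pilot, with an extra factor of three.

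**Budgets and variance.** Averaging (6) over the level gives $Cp\bar nw^2\log^2d$. Choose
$$p=\min\{1,\ cb/(w^2\log^2d)\}$$
so that this is at most $\bar nb/2$. If $\bar n\ge2$, then $\bar nb\le S$. If $\bar n=1$, no state is kept. Take $R=d^{O(d)}$ with $R\ge4\bar n$, large enough that the pilot uses at most $R/2$ rounds and $R/2$ bits. Both budgets now hold.

Given the pilot, the block estimates (2) are independent. They are unbiased because the top level is exact. By (5), each has variance, averaged over the pilot, at most
$$\sum_{l=1}^\ell\frac{\mathbb E\|Y^l-Y^{l-1}\|^2}{p_l}\le\frac{C\bar n\log^2d}p.$$
There are at least $MR/(4\bar n)$ blocks, so the final variance is at most $C\log^2d/(pMR)$. Now apply (4). ∎

## C. Proof of Lemma 3.5

**One sweep.** Consider i.i.d. vectors with $\|v\|\le1$ and $\|v\|_1\le\sqrt m$. Let
$$q=\min\{m,\lceil C_1(1+\omega(m))\rceil\},\qquad A=\lceil2nm/q\rceil,$$
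where $C_1$ is a large constant. Note that $2n\le A\le3nm/q$. Pad with zero coordinates to a multiple of $q$, and take a uniformly random partition into $q$ equal groups. Each group has size at most $2d/q\le6n\kappa/q$.

We use systematic rounding. For a vector $x$, let $a_j=\sum_{i\le j}|x_i|$. Draw $u$ uniformly from $[0,1)$ and put
$$\mathcal R(x)_j=\mathrm{sign}(x_j)\big(\lfloor a_j+u\rfloor-\lfloor a_{j-1}+u\rfloor\big).$$
Each coordinate is rounded without bias to an adjacent integer. Moreover,
$$\|\mathcal R(x)\|_1\le\|x\|_1+1,\qquad\mathbb E\|\mathcal R(x)-x\|^2\le\sum_j\mathrm{dist}(x_j,\mathbb Z).$$

For a group $B$, start from $e_0=0$ and $h_0=m^{-1/2}$. At step $t\le n$, set $y_t=e_{t-1}+v_t|_B$. Let $h_t$ be the least of $h_{t-1},2h_{t-1},4h_{t-1},\dots$ with $\|y_t\|_1\le Ah_t$, and store $e_t=h_t\mathcal R(y_t/h_t)$.

Let $\Sigma=\sum_t\|v_t|_B\|_1$. Then $\|y_t\|_1\le\Sigma+nh_{t-1}$. If $h_t>h_{t-1}$, this gives $Ah_t/2<\Sigma+Ah_t/4$. Hence
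$$h_n\le\bar h:=\max\{h_0,4\Sigma/A\}.$$

Given the data and the partition, the rounding errors are martingale differences. If $h_t=h_{t-1}$, then $e_{t-1}$ is already on the grid, and the conditional variance is at most $h_t\|v_t|_B\|_1$. Otherwise it is at most $Ah_t^2$, and these values of $h_t$ grow geometrically. The total is at most $\bar h\Sigma+\frac43A\bar h^2\le2A\bar h^2$.

A coordinate lies in $B$ with probability $1/q$, and a pair of coordinates does so with probability at most $1/q^2$. Since $q\le m$,
$$\mathbb E\Sigma^2\le n^2(m/q^2+1/q)\le2n^2m/q^2.$$
So $\mathbb E\bar h^2\le9/m$, and the rounding variance of one group is at most $54n/q$. Summing $e_n/n$ over the groups gives an unbiased estimate of $\mathbb Ev$. Including the sampling error, its variance is at most $55/n$.

**Bits.** The number of points of $\mathbb Z^s$ with $\ell_1$ norm at most $a$ is at most $2^{\min(a,s)}\binom{a+s}s\le e^{3\psi(a,s)}$. Also $h_n/h_0\le2q$. Thus $(e_t,h_t)$ can always be encoded in
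$$Cn\psi(m,\kappa)/q+C\log d$$
bits. This is at most $nb$. Indeed, if $q=m$ we use $\psi(m,\kappa)/m\le1+\ln d$ and $b\ge C_0\log d$, and otherwise we use $q\ge C_1\psi(m,\kappa)/b$.

One group therefore takes $2n-1$ rounds, with transmission starting in the last round of accumulation. If $n=1$, no state is kept. If $n\ge2$, then $nb\le S$.

**Combining levels.** A level-$l$ residual is $m_l$-sparse and has norm at most $\Delta_l$. One sweep uses at most $C2^l$ groups and has variance at most $55\Delta_l^2/n$. The residuals sum to the gradient, so the final estimate is unbiased. Its variance is at most
$$\sum_{l:\Delta_l>0}\frac{55\Delta_l^2}{n}\cdot\frac{2^{l/2}\Gamma}{Q\Delta_l}=\frac{55\Gamma^2}{nQ}.$$
The total number of groups is at most $C\sum_l2^l(1+Q2^{-l/2}\Delta_l/\Gamma)\le CQ$. The phase therefore lasts $R\le CnQ/M$ rounds. Since $2^\ell\le1+2\omega(d)$, both claims follow. ∎

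## D. Proof of Lemma 3.6

For matrices, take $G=1$. Then $w(K)\le\sqrt r\,\mathbb E\|g\|_{\rm op}\le2\sqrt{rp}$, and Lemma 3.2(b) gives $w_n(K)\le p/\sqrt n$. Disjoint sets of $r$ rows provide $\lfloor p/r\rfloor$ orthogonal subspaces of dimension $rp$. Lemma 3.2(c) now gives $w_n(K)^2\asymp\min\{rp,p^2/n\}$.

For $K_\tau$ and $1\le l\le\ell$, we have $\omega(m_{l-1}+1)>2^{l-1}$. Every term of $\Gamma$ is therefore at most $\sqrt2\gamma$, and there are $O(\log d)$ terms. Also $m_l\ge\min\{d,2m_{l-1}\}$, because $\omega(2m)\le2\omega(m)$.

(a) The nonzero terms of $\Gamma$ form a geometric series. Its last index is the first $l$ with $\omega(m)\le2^l$.

(b) Let $l^*$ be the last index with $m_{l^*-1}<1/r$. Then $2^{l^*}\asymp1+\omega(1/r)$, and the terms up to $l^*$ sum to order $G2^{l^*/2}$. For $j\ge1$, term $l^*+j$ is at most $G2^{(l^*+j)/2}e^{-2^{j-2}}$. Taking $m=\lceil1/r\rceil$ gives the matching bound on $\gamma$.

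(c) With $u=m/\kappa$,
$$m^{-\beta}\sqrt{\omega(m)}=\kappa^{1/2-\beta}b^{-1/2}\cdot u^{-\beta}\sqrt{\psi(u,1)}.$$
The last factor decays polynomially both as $u\to0$ and as $u\to\infty$. Each dyadic interval contains $O(1)$ of the numbers $m_{l-1}+1$. Hence $\Gamma\le C_\beta G(1+\kappa^{1/2-\beta}/\sqrt b)$. The choices $m=1$ and $m=\lceil\kappa\rceil$ give the matching lower bound on $\gamma$.

Finally, $\gamma\le\sqrt2\,\Gamma$ in every case, since $m_{l-1}<m\le m_l$ implies $\tau_{m-1}\le\Delta_l$ and $\omega(m)\le2^l$. ∎

## E. Tools for the Lower Bounds

Let the samples have a smooth family of positive laws $P_\theta$ on a finite set. Let $J(\theta)$ be the trace of the Fisher information in the transcript $\Pi$ of all messages, given the shared randomness.

**Reduction to one worker.** Fix the shared randomness. Each event $\{\Pi=\pi\}$ is a product of events concerning the separate workers' samples. The workers' data are therefore conditionally independent given $\Pi$.

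Let $\xi_i$ be the score of worker $i$'s samples, and let $Y_i=\mathbb E[\xi_i\mid\Pi]$. The transcript has score $\sum_iY_i$. Conditional independence gives $\mathbb E\langle Y_i,Y_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. It also shows that $Y_i$ is unchanged by further conditioning on the other workers' data.

Once those data are fixed, $\Pi$ is determined by worker $i$'s messages. Hence $J$ is a sum of $M$ averages of Fisher traces of *single deterministic workers*. Such a worker computes its next message and state from its earlier messages, its state and its new sample.

We will bound each trace by an affine function of the entropies of messages and states. These entropies are at most the expected lengths, because the codes are prefix-free. Averaging over the fixed variables then lets us apply the budgets.

**Lemma E.1.** *Let $h_j>0$, $h=\sum_jh_j$ and $A>0$. Suppose that $J(\theta)\le A$ on the box $|\theta_j|\le t_j:=\sqrt{h/(Ah_j)}$. Then $\sum_jh_j^2\theta_j^2\le h^2/A$ on this box, and every estimator satisfies*
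$$\sup_\theta\ \mathbb E_\theta\sum_jh_j^2(\hat\theta_j-\theta_j)^2\ge\frac{h^2}{11A}.$$

*Proof.* The first claim is direct. For the second, use independent priors with densities $t_j^{-1}\cos^2(\pi\theta_j/(2t_j))$, whose Fisher informations are $\pi^2/t_j^2$. Let $\bar J_j$ be the prior mean of the $j$th diagonal entry of the transcript's Fisher information. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge(\bar J_j+\pi^2/t_j^2)^{-1}.$$
The denominators sum to at most $(1+\pi^2)A\le11A$. Apply Cauchy–Schwarz. ∎

## F. Proofs of Lemma 4.2 and Theorem 4.1

### F.1. Proof of Lemma 4.2

Choose a finitely supported $P$ and a coupling of $g$ with $\mathbf X=(X_1,\dots,X_n)$ such that $\mathbb E\langle g,\sum_iX_i\rangle\ge nw_n(K)/2$. By permuting the samples at random, we may assume that the coupling is symmetric in them. Set
$$Z(x)=\mathbb E[g\mid X_1=x].$$
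The first two claims follow.

Write the Hoeffding decomposition $\mathbb E[g\mid\mathbf X]=\sum_{j=1}^n\Phi_j(\mathbf X)$, where $\Phi_j$ is the component of degree $j$. Then
$$\Phi_1=\sum_iZ(X_i),\qquad\sum_j\mathbb E\|\Phi_j\|^2\le d.$$

For $\rho\in[0,1]$, form $\mathbf X^\rho$ by keeping each $X_i$ independently with probability $\rho$ and otherwise resampling it. This vector has the law of $\mathbf X$, and
$$\mathbb E[g\mid\mathbf X^\rho]=\sum_j\rho^j\Phi_j(\mathbf X^\rho).$$

Let $v(O)$ be any vector-valued function with $\mathbb E\|v(O)\|^2\le1$, and consider the polynomial
$$a(\rho)=\mathbb E\langle g,v(O(\mathbf X^\rho))\rangle=\sum_ja_j\rho^j,\qquad a_j=\mathbb E\langle\Phi_j,v(O)\rangle.$$
Its coefficients satisfy $|a_j|\le\sqrt d$.

Any event $E$ satisfies $\|\mathbb E[g\mid E]\|^2\le2\ln(1/\mathbb P(E))$, by Jensen's inequality applied to the Gaussian moment generating function. Since the law of $O(\mathbf X^\rho)$ does not depend on $\rho$, it follows that
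$$|a(\rho)|\le\sqrt{2H(O)}\qquad\text{for all }\rho\in[0,1].$$

Truncate the polynomial at degree $r=\lceil\log d\rceil$. On $[0,1/2]$, this changes it by at most $\sqrt d\,2^{-r}\le1$. Markov's polynomial inequality bounds the derivative of a degree-$r$ polynomial on this interval by $4r^2$ times its maximum modulus there. Hence
$$|a_1|\le4r^2\big(\sqrt{2H(O)}+1\big).$$
The supremum of $|a_1|$ over $v$ is the $L^2$ norm of $\mathbb E[\Phi_1\mid O]$. ∎

### F.2. Proof of Theorem 4.1

Part (i) follows from Lemma 3.3 and (1). We prove (ii).

**The family.** Take $P$ and $Z$ from Lemma 4.2. Write the singular value decomposition $\mathbb E[XZ(X)^\top]=\sum_jh_ju_jv_j^\top$ with $h_j>0$. The nuclear norm dominates the trace, so $h=\sum_jh_j\ge w_n(K)/2$. For small $\theta$, define
$$P_\theta(x)=P(x)\Big(1+\sum_j\theta_j\langle v_j,Z(x)\rangle\Big).$$
Its mean is $\mu_\theta=\mu_0+\sum_jh_j\theta_ju_j$.

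**One block.** Let $\mathcal L_\theta=P_\theta^{\otimes n}/P^{\otimes n}$. Its gradient in $\theta$ at zero has coordinates $\langle v_j,\sum_iZ(X_i)\rangle$. Since the support is finite, there is a neighborhood of zero on which
$$\mathcal L_\theta\ge1/2,\qquad\|\nabla\mathcal L_\theta-\nabla\mathcal L_0\|\le1.$$
This neighborhood does not depend on the algorithm.

Let $O$ be a function of the block, and let $\mathbb E_\theta\|v(O)\|^2\le1$. Then $\mathbb E_0\|v(O)\|^2\le2$. Writing $p_\theta$ for the law of $O$, we also have $H_0(O)\le\mathbb E_0[-\ln p_\theta(O)]\le2H_\theta(O)$. Lemma 4.2 gives
$$\mathbb E_\theta\langle\nabla\ln\mathcal L_\theta,v(O)\rangle=\mathbb E_0\langle\nabla\mathcal L_\theta,v(O)\rangle\le C\log^2d\,\sqrt{H_\theta(O)+1}.$$
So the Fisher trace of $O$ is at most $C\log^4d\,(H_\theta(O)+1)$.

**All blocks.** Consider a single deterministic worker as in App. E. Cut its samples into $\lceil T/n\rceil\le2T/n$ blocks, padding the last with ignored samples. Let $O_j$ consist of its messages during block $j$ and its state at the end of that block.

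Given $O_1,\dots,O_{j-1}$, the variable $O_j$ is a function of a fresh block. Fisher information adds along this chain, and discarding the states cannot increase it. After averaging, the conditional entropies sum to at most $bT+2ST/n\le5bT$. Summing over workers, we obtain, throughout the neighborhood,
$$J(\theta)\le A:=CNb\log^4d.$$
For large $N$, the box of Lemma E.1 lies inside this neighborhood.

**The objective.** Put $\lambda=h/(4D\sqrt A)$, which is at most $L$ for large $N$. Define
$$\phi(x)=\max_{y\in K/2}\Big\{\langle y,x\rangle-\frac{\|y\|^2}{2\lambda}\Big\},\qquad f(x,X)=\phi(x)-\tfrac14\langle X-\mu_0,x\rangle.$$
The function $\phi$ is convex and $\lambda$-smooth, and $\nabla\phi(x)$ is the projection of $\lambda x$ onto $K/2$. Since $K$ is convex and symmetric, $\nabla f(x,X)\in K$.

Let $\nu=(\mu_\theta-\mu_0)/4\in K/2$. The expected loss is minimized at $\nu/\lambda$, whose norm is at most $D$ on the box. Smoothness gives
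$$f(\hat x)-f(x^*)\ge\frac{\|\nabla f(\hat x)\|^2}{2\lambda}=\frac{\|\nabla\phi(\hat x)-\nu\|^2}{2\lambda}.$$
Apply Lemma E.1 to $\hat\theta_j=4\langle u_j,\nabla\phi(\hat x)\rangle/h_j$. This yields
$$\mathcal E(K;b,S)\ge\frac1{2\lambda}\cdot\frac{h^2}{176A}=\frac{Dh}{88\sqrt A}\ge\frac{cDw_n(K)}{\log^2d\,\sqrt{Nb}}.$$

Finally, repeat this construction with $P$ uniform on $\{\pm v\}\subset K$, where $\|v\|=G$, and with $Z(x)=x/G$. Now $h=G$, and even the uncompressed data have Fisher information at most $A=2N$ for $|\theta|\le1/2$. This gives the bound $cDG/\sqrt N$. The two bounds together prove (ii). ∎

## G. Proof of Theorem 4.3

The upper bound follows from Lemma 3.5 and (1). For the lower bound, fix $m$ and put $\delta=m/(2d)$. A sample $z\in\{0,\pm1\}^d$ has independent coordinates with
$$\mathbb P(z_j=\pm1)=\delta(1\pm\theta_j)/2,\qquad|\theta_j|\le1/2.$$

**Lemma G.1.** *For this family, every algorithm with budget $(b,S)$ has $J(\theta)\le257Nm/(1+\omega(m))$.*

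*Proof.* Consider a single deterministic worker as in App. E. Let $\Pi_u$ be its messages through round $u$, and let $W_u$ be its state. For $u\ge T$, put $\Pi_u=\Pi_T$ and let $W_u$ be empty. Let $Y$ be the score of $\Pi_T$, and write $J_1=\mathbb E\|Y\|^2$.

*Step 1: random marks.* Set
$$q=\frac b{b+S},\qquad p=\max\{\delta,q\},\qquad\varepsilon=\delta/p,\qquad\Lambda=\ln(e/\varepsilon).$$
Index entries by sites $s=(t,j)$, ordered lexicographically. Realize $z_s=r_sy_s$ with all factors independent, where $r_s\sim\mathrm{Bernoulli}(p)$, $y_s\in\{0,\pm1\}$, and $\mathbb P(y_s=\pm1)=\varepsilon(1\pm\theta_j)/2$. Call $s$ *marked* if $r_s=1$. Continue the marks beyond round $T$, but let sums over $s$ range over $t\le T$.

The score of the entry is $r_s\xi_s$, where $\xi_s=y_s/(1+\theta_jy_s)$. Hence $J_1=\sum_s\mathbb E[r_s\xi_sY_j]$. Given $y_s\ne0$, the variable $\xi_s$ is centered and bounded by $2$. Thus, for all real $\lambda$,
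$$\mathbb Ee^{\lambda\xi_s}\le1+\varepsilon(\cosh2\lambda-1)\le e^{8\lambda^2/\Lambda}.\tag{7}$$
To check the last step, put $x=2|\lambda|$. If $x\ge\Lambda$, the middle expression is at most $e^x\le e^{x^2/\Lambda}$. If $x\le\Lambda$, then $\varepsilon(\cosh x-1)\le\varepsilon x^2e^\Lambda/(2\Lambda^2)\le2x^2/\Lambda$.

*Step 2: stopping before a mark.* Let $\mathcal G_u$ be generated by the $y$'s through round $u$ and the marks through round $u+1$. The bounded martingale $Y^u=\mathbb E[Y\mid\mathcal G_u]$ is a function of $W_u$, $\Pi_u$ and the marks of round $u+1$.

For $s=(t,j)$ and $a\ge1$, let $u_a(s)+1$ be the round of the $a$th mark in coordinate $j$ after round $t$. Then $u_a(s)\ge t$ is a stopping time. Put $V_{s,a}=Y_j^{u_a(s)}-Y_j^{t-1}$. Optional stopping gives
$$\sum_s\mathbb E[r_s\xi_sV_{s,a}]=J_1,\qquad\sum_s\mathbb E[r_sV_{s,a}^2]\le aJ_1.\tag{8}$$
For the second relation, note that $r_s$ is $\mathcal G_{t-1}$-measurable, and expand into squared martingale increments. In a given coordinate, each round belongs to at most $a$ of the intervals $[t,u_a(s)]$ with $s$ marked.

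*Step 3: information.* Write $I_r$ for mutual information given the whole array of marks $r$. Given $r$, the time $u=u_a(s)$ is fixed, and $V_{s,a}$ is a function of $(y_{<s},W_u,\Pi_u)$. Also $y_s$ is independent of $y_{<s}$.

Apply the Donsker–Varadhan inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F$ to the posterior and prior laws of $y_s$. By (7),
$$\lambda\,\mathbb E[r_s\xi_sV_{s,a}\mid r]\le I_r(y_s;W_u,\Pi_u\mid y_{<s})+\frac{8\lambda^2}\Lambda\mathbb E[r_sV_{s,a}^2\mid r].$$
The information term is at most $I_r(y_s;\Pi_T\mid y_{<s})+\iota_{s,u}$, where
$$\iota_{s,u}=I_r(y_s;W_u\mid\Pi_u,y_{<s}).$$
Take $\lambda=\Lambda/(16a)$, sum over $s$, and average over $r$. By (8) and the chain rule,
$$\frac{\Lambda J_1}{32a}\le H(\Pi_T)+\sum_s\mathbb E\,\iota_{s,u_a(s)}.\tag{9}$$

For fixed $u$, the quantity $\iota_{s,u}$ depends only on marks through round $u$. Therefore
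$$\sum_{a\ge1}\mathbb E\,\iota_{s,u_a(s)}=\sum_{u\ge t}\mathbb E[r_{(u+1,j)}\iota_{s,u}]=p\sum_{u\ge t}\mathbb E\,\iota_{s,u}.$$
The chain rule also gives $\sum_s\mathbb E\,\iota_{s,u}\le H(W_u\mid\Pi_u)$. Sum (9) over $a\le a^*:=\lceil p/q\rceil$ to obtain
$$\frac{\Lambda J_1}{32}\sum_{a\le a^*}\frac1a\le a^*H(\Pi_T)+p\sum_uH(W_u\mid\Pi_u).$$

*Step 4: the budgets.* Average as in App. E and sum over workers. Since $p/a^*\le q$ and $qS\le b$,
$$J\cdot\frac\Lambda{a^*}\sum_{a\le a^*}\frac1a\le64Nb.$$
If $\delta\le q$, the factor multiplying $J$ equals $1+\ln(q/\delta)$. If $x=\delta/q>1$, it is at least $(1+\ln x)/(4x)$. In both cases it is at least
$$\frac{\psi(\delta,q)}{4\delta}=\frac{\psi(m/2,\kappa)}{2m}\ge\frac{b\,\omega(m)}{4m}.$$
So $J\omega(m)\le256Nm$. The uncompressed data give $J\le\frac43Nd\delta\le Nm$. Adding the two inequalities proves the lemma. ∎

**The objective.** Apply Lemma E.1 with $h_j=1$ and $A=257Nm/(1+\omega(m))$. Its box has half-width $t=\sqrt{d/A}$, which is at most $1/2$ by the hypothesis on $N$.

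Put $\rho=D/(t\sqrt d)$. Let $\phi(u)=u^2/(4\rho)$ for $|u|\le2\rho$, and $\phi(u)=|u|-\rho$ otherwise. Define
$$f(x,z)=\frac{\tau_{m-1}}{\sqrt m}\,\mathbf 1\{\|z\|_0\le m\}\sum_j|z_j|\,\phi(x_j-\rho z_j).$$
Every gradient is $m$-sparse with norm at most $\tau_{m-1}$, so it lies in $K_\tau$.

Let $\chi=\mathbb P(\mathrm{Bin}(d-1,\delta)<m)$. Markov's inequality gives $\chi\ge1/2$. With $\alpha=\tau_{m-1}\delta\chi/\sqrt m$,
$$f(x)=\alpha\sum_j\Big[\frac{1+\theta_j}2\phi(x_j-\rho)+\frac{1-\theta_j}2\phi(x_j+\rho)\Big].$$
This function is convex and $\lambda$-smooth, where
$$\lambda=\frac\alpha{2\rho}\asymp\frac{\tau_{m-1}\sqrt{1+\omega(m)}}{D\sqrt N}.$$
On $[-\rho,\rho]^d$ it equals $\frac\lambda2\|x-\rho\theta\|^2$ plus a constant. Its minimizer $\rho\theta$ has norm at most $D$.

Clipping $\hat x$ to this cube cannot increase $f$. Applying Lemma E.1 to the clipped output divided by $\rho$, we find that the worst-case error is at least
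$$\frac{\lambda\rho^2}2\cdot\frac{d^2}{11A}=\frac{\lambda D^2}{22}.$$
If $\lambda>L$, multiply the loss by $L/\lambda$. This proves the stated lower bound. Finally, $\omega(m)\le m$, so $MT\ge2d$ satisfies the hypothesis for every $m$. ∎
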